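\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}
\hypersetup{colorlinks=true,citecolor=blue,linkcolor=blue,urlcolor=blue}
\allowdisplaybreaks
\DeclareMathOperator{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\one}{\mathbf{1}}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{Tight Worst-Case Width for Training Two-Layer ReLU Networks at the NTK Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study gradient descent on the hidden layer of a two-layer ReLU network with standard Gaussian initialization, $n$ unit inputs in $\R^d$, and bounded labels. Let $\lambda$ be the smallest eigenvalue of the infinite-width NTK Gram matrix, and let $\Delta_\pm$ be the projective separation of the inputs. We prove that width $\widetilde O(n^2/\lambda^4)$, and hence width $\widetilde O(n^2/\Delta_\pm^4)$, gives linear convergence at the rate predicted by $\lambda$ on every data set. The previous bound was $\widetilde O(n^4/\lambda^4)$. In the other direction, for every small $\varepsilon>0$ we construct data on which this rate fails by a polynomial factor at width $\Theta(n^{2-\varepsilon}/\Delta_\pm^4)$. Both exponents are therefore optimal, and neither can be lowered by raising the other. For random inputs, the same method gives width $\widetilde O(n+n^2/d^2)$.
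\end{abstract}

\section{Introduction}

The neural tangent kernel (NTK) of Jacot, Gabriel, and Hongler~\cite{jgh18} describes the training of infinitely wide networks. Its basic finite-width test case is the model of Du, Zhai, P\'oczos, and Singh~\cite{dzps19},
\[
f_W(x):=\frac1{\sqrt m}\sum_{r=1}^m a_r\sigma(w_r^\top x),
\qquad \sigma(z):=\max\{z,0\}.
\]
The signs $a_r$ are uniform in $\{-1,1\}$ and are not trained. The hidden weights start at $w_r(0)\sim\mathcal N(0,I_d)$, and all these variables are independent. Given unit vectors $x_1,\ldots,x_n$ and labels $y_i\in[-1,1]$, gradient descent with step size $\eta$ is run on the loss $\frac12\sum_i(f_W(x_i)-y_i)^2$. We write $e_t\in\R^n$ for the residual after $t$ steps.

In the infinite-width limit, the residual obeys $e_{t+1}=(I-\eta H)e_t$, where
\[
H_{ij}:=\E_{w\sim\mathcal N(0,I_d)}[x_i^\top x_j\one\{w^\top x_i\ge0\}\one\{w^\top x_j\ge0\}].
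\]
Put $\lambda:=\lambda_{\min}(H)$. We say that a finite network converges \emph{at the NTK rate} if
\begin{equation}\label{eq:rate}
\|e_t\|_2^2\le(1-\eta\lambda/4)^t\|e_0\|_2^2\qquad\text{for all }t\ge0.
\end{equation}

Song~\cite{son26} recently determined the worst-case size of $\lambda$. In terms of the projective separation $\Delta_\pm:=\min_{i\ne j}\min\{\|x_i-x_j\|_2,\|x_i+x_j\|_2\}$, it is $\Theta(\Delta_\pm/\sqrt{\log n})$. The same technique has since been applied to random feature matrices~\cite{brs26}. For the finite-width Gram matrix \emph{at initialization}, width $O(n\log n/\lambda)$ already preserves this eigenvalue up to a constant; see, for example,~\cite{os20,kmm24}. These estimates are useful for optimization only if the eigenvalue remains relevant while the weights move. This leaves the following question.
\begin{center}
{\it How wide must the network be for gradient descent to converge at the NTK rate?}
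\end{center}

Du et al.~\cite{dzps19} proved that width $O(n^6/\lambda^4)$ suffices. Song and Yang~\cite{sy19} and Oymak and Soltanolkotabi~\cite{os20} lowered the worst-case bound to
\[
m=\widetilde O(n^4/\lambda^4),
\]
where $\widetilde O$ hides powers of $\log n$. This is the best previous bound that we know for this model on arbitrary data. Counting parameters, on the other hand, forces only $m\ge n/d$.

Quadratic dependence on $n$ has been obtained under different hypotheses. Song and Yang~\cite{sy19} reach it with additional assumptions on the data, and Oymak and Soltanolkotabi~\cite{os20} reach it for smooth activations. Nguyen~\cite[Section~3.2]{ngu21} trains both layers from LeCun's initialization, and his rate comes from the Gram matrix of the output layer. Munteanu, Omlor, Song, and Woodruff~\cite{mosw22} use a coupled initialization. Its output vanishes identically, so its weights can be scaled up at no cost, and scaling alone makes training lazy~\cite{cob19}. Here the initialization stays at its standard scale.

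We prove that, for every data set with $\lambda>0$, the NTK rate holds at width
\[
m=\widetilde O(n^2/\lambda^4).
\]
We also give a matching construction. On a small grid with checkerboard labels, in dimension $\Theta(\log n)$, the NTK rate fails at width
\[
m=\Theta(n^{2-\varepsilon}/\Delta_\pm^4).
\]
The Gram matrix at initialization is well conditioned at this width, so the failure is produced by training. The lower bound concerns the rate. It does not decide whether gradient descent eventually interpolates at smaller widths.

Both proofs use Fourier analysis. For the upper bound, the gates that a neuron can flip lie in a thin slab around its initial hyperplane. We split a majorant of this slab into a low-frequency part, which is uniformly small, and a high-frequency part, which is almost orthogonal across separated inputs. This is a dimension-free version of the high--low method of incidence geometry~\cite{gsw19}, and the almost orthogonality is the analogue of the diagonally dominant tail in~\cite{son26}. For the lower bound, we show that the correlation between one neuron and the checkerboard has a very small first moment, even after a small adversarial rotation. The eigenvalue is then carried by rare neurons, which cannot fit the labels in the time allowed. This idea comes from discrepancy theory, where lattices are known to have unusually small $L^1$ discrepancy for half-spaces~\cite{bc93,ct11}.

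\begin{theorem}[informal, combination of Lemma~\ref{lem:upper} and Lemma~\ref{lem:lower}]\label{thm:main}
Let $X\in\R^{n\times d}$ have unit rows $x_1,\ldots,x_n$, where $n\ge2$, and let $0<\eta\le1/(2\|X\|^2)$. For all labels in $[-1,1]$, gradient descent satisfies~\eqref{eq:rate} with probability at least $0.99$ whenever
\[
m\ge Cn^2\min\Big\{\frac{\log^{3/2}n}{\lambda^4},\ \frac{\log^2n}{\Delta_\pm^4}\Big\}.
\]
Conversely, for every $0<\varepsilon\le1/2$ there are families with $n=2^{\Theta(d)}$, and with $\Delta_\pm$ of any prescribed order between $n^{-1/\varepsilon}$ and $n^{-2\varepsilon}$, on which~\eqref{eq:rate} fails with probability $1-o(1)$ at a width $m=\Theta(n^{2-\varepsilon}/\Delta_\pm^4)$. In particular, if a condition $m\ge Cn^a/\lambda^b$ or $m\ge Cn^a/\Delta_\pm^b$ guarantees the NTK rate on all data, then $a\ge2$ and $b\ge4$.
\end{theorem}

\section{Proofs of the Width Bounds}\label{sec:proofs}

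Throughout, $n\ge2$, $\lambda>0$, and $0<\delta<1$. Logarithms are natural, $\|\cdot\|$ is the operator norm, and $C$ is a universal constant that may change from line to line. For a vector $v$, we write $|v|$ for its entrywise absolute value. Define the Jacobian $J(W)$ by
\[
J(W)^\top v:=\frac1{\sqrt m}\Big(a_r\sum_{i=1}^nv_ix_i\one\{w_r^\top x_i\ge0\}\Big)_{r=1}^m .
\]
Then $\|J(W)\|\le\|X\|\le\sqrt n$. With $J_t:=J(W_t)$ and $G_t:=J_t^\top e_t$, gradient descent is the iteration $W_{t+1}=W_t-\eta G_t$. We always assume $0<\eta\le1/(2\|X\|^2)$. We will use four preliminary facts.

\paragraph{Separation.}
Let $\Delta_-:=\min_{i\ne j}\|x_i-x_j\|_2$. Then
\begin{equation}\label{eq:sep}
\frac{\Delta_\pm}{70\sqrt{\log n}}\le\lambda\le\Delta_-.
\end{equation}
The first inequality is~\cite[Lemma~2.1]{son26}. For the second, take a closest pair, at angle $\theta\le\pi\Delta_-/2$. Since $H_{ii}=1/2$ and $H_{ij}=(\pi-\theta)\cos\theta/(2\pi)$, we get $\lambda\le\frac12-H_{ij}\le\Delta_-^2/4+\theta/(2\pi)\le\Delta_-$. Consequently,
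\begin{equation}\label{eq:mu}
\mu:=\min\Big\{\lambda,\frac{\Delta_-}{\sqrt{\log n}}\Big\}
\ge\max\Big\{\frac{\lambda}{\sqrt{2\log n}},\frac{\Delta_\pm}{70\sqrt{\log n}}\Big\}.
\end{equation}

\paragraph{Matrix Chernoff bounds.}
Let $S$ be a sum of independent positive semidefinite $n\times n$ matrices of norm at most $B$, and let $\nu\ge\|\E S\|$. By~\cite[Theorem~1.1]{tro12},
\begin{equation}\label{eq:chernoff}
\Pr[\|S\|\ge2\nu]\le ne^{-\nu/(3B)},\qquad
\Pr[\lambda_{\min}(S)\le\tfrac12\lambda_{\min}(\E S)]\le ne^{-\lambda_{\min}(\E S)/(8B)}.
\end{equation}

\paragraph{Initialization.}
We have
\begin{equation}\label{eq:init}
\Pr[\lambda_{\min}(J_0J_0^\top)<\lambda/2]\le ne^{-m\lambda/(8n)},\qquad
\Pr[\|e_0\|_2^2>8n\log(2/\delta)]\le\delta.
\end{equation}
The first bound is~\eqref{eq:chernoff} with $B=n/m$. For the second, $f_i:=f_{W_0}(x_i)$ satisfies $\E e^{sf_i}\le e^{s^2/2}$ for all $s$, so $\E e^{f_i^2/4}\le\sqrt2$. Jensen's inequality gives $\E\exp(\sum_if_i^2/(4n))\le\sqrt2$. Now use Markov's inequality and $\|e_0\|_2^2\le2n+2\sum_if_i^2$.

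\paragraph{One step.}
Let $\bar J_t:=\int_0^1J(W_t-s\eta G_t)\,ds$. Then $e_{t+1}=e_t-\eta\bar J_tG_t$ exactly. We have $\eta^2\|\bar J_tG_t\|_2^2\le\frac\eta2\|G_t\|_F^2$ and
$-2\langle\bar J_t^\top e_t,G_t\rangle\le-\frac32\|G_t\|_F^2+2\|(\bar J_t-J_t)^\top e_t\|_F^2$. Hence
\begin{equation}\label{eq:step}
\|e_{t+1}\|_2^2\le\|e_t\|_2^2-\eta\|G_t\|_F^2+2\eta\|(\bar J_t-J_t)^\top e_t\|_F^2.
\end{equation}

\subsection{The upper bound}

For $v\in\R^n$, define the weight of a slab by
\[
N_v(w,s):=\sum_{i=1}^n|v_i|\one\{|w^\top x_i|\le s\}.
\]
In the next lemma, both $v$ and the slab widths may be chosen after the initialization is revealed.

\begin{lemma}[Slab estimate]\label{lem:slab}
Let $0<R\le\Delta_-/(10\sqrt{\log n})$ and $m\ge(n/R)\log(n/R)\log(n/\delta)$. With probability at least $1-\delta$, all unit vectors $v\in\R^n$ and all $s_1,\ldots,s_m\ge0$ satisfy
\[
\frac1m\sum_{r=1}^mN_v(w_r(0),s_r)^2\le80\Big(R+\frac{n}{mR^2}\sum_{r=1}^ms_r^2\Big).
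\]
\end{lemma}

\begin{proof}
For $0<s\le R$, define the real-valued function
\[
\psi_s(z):=\frac s{\sqrt{2\pi}}\int_{|\theta|>1/R}e^{-s^2\theta^2/2}e^{\ii\theta z}\,d\theta .
\]
The same expression with the integral taken over all of $\R$ equals $e^{-z^2/(2s^2)}$, and the omitted part has absolute value at most $s/R$. Therefore
\begin{equation}\label{eq:highlow}
\one\{|z|\le s\}\le\sqrt e\,\Big(\frac sR+\psi_s(z)\Big),\qquad|\psi_s(z)|\le1.
\end{equation}
Put $\Psi_s(w):=(\psi_s(w^\top x_i))_{i=1}^n$ and $K_s:=\E[\Psi_s(w)\Psi_s(w)^\top]$, where $w\sim\mathcal N(0,I_d)$. We claim that $\|K_s\|\le3s$.

The standard Gaussian density is at most $1/\sqrt{2\pi}$, so Plancherel's theorem gives
\[
(K_s)_{ii}\le\frac1{\sqrt{2\pi}}\int\psi_s(z)^2dz\le\frac1{\sqrt{2\pi}}\int e^{-z^2/s^2}dz\le s.
\]
Fix $i$. At most one index $j$ has $\|x_i+x_j\|_2<\Delta_-/2$, and for this index $|(K_s)_{ij}|\le s$ by Cauchy--Schwarz. For every other $j\ne i$, the correlation $\gamma:=x_i^\top x_j$ satisfies $1-|\gamma|\ge\Delta_-^2/8$. If $|\theta|,|\theta'|>1/R$, then
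\[
Q(\theta,\theta'):=\|\theta x_i+\theta'x_j\|_2^2\ge(1-|\gamma|)(\theta^2+\theta'^2)\ge\frac{\Delta_-^2}{4R^2}\ge25\log n,
\]
and so $e^{-Q/2}\le e^{-Q/4}/n$. Since $\E e^{\ii w^\top(\theta x_i+\theta'x_j)}=e^{-Q/2}$, we obtain
\[
|(K_s)_{ij}|\le\frac{s^2}{2\pi n}\int_{\R^2}e^{-Q/4}\,d\theta\,d\theta'
=\frac{2s^2}{n\sqrt{1-\gamma^2}}\le\frac{6s^2}{n\Delta_-}\le\frac sn.
\]
Every row of $K_s$ thus has absolute sum at most $3s$, which proves the claim.

Set $L:=\lceil\log_4(n/R)\rceil$, $R_j:=2^{-j}R$, and
\[
M(w):=\sum_{j=0}^L\Psi_{R_j}(w)\Psi_{R_j}(w)^\top .
\]
The claim gives $\|\E M(w)\|\le6R$. Since $n/R\ge8$, we also have $\|M(w)\|\le(L+1)n\le2n\log(n/R)$. By~\eqref{eq:chernoff}, with probability at least $1-\delta$,
\begin{equation}\label{eq:square}
\Big\|\frac1m\sum_{r=1}^mM(w_r(0))\Big\|\le12R.
\end{equation}

Let $v$ be a unit vector. If $0\le s\le R$, take the largest $j\le L$ with $R_j\ge s$. Then $R_j^2\le4s^2+R_L^2$ and $nR_L^2/R^2\le R$. Applying~\eqref{eq:highlow} at scale $R_j$ and using $\|v\|_1\le\sqrt n$ gives
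\[
N_v(w,s)^2\le e\Big(\frac{\sqrt nR_j}R+|v|^\top\Psi_{R_j}(w)\Big)^2
\le6\Big(\frac{4ns^2}{R^2}+R+|v|^\top M(w)|v|\Big).
\]
If $s>R$, the last bound still holds because $N_v(w,s)^2\le n$. Averaging it over the pairs $(w_r(0),s_r)$ and using~\eqref{eq:square} completes the proof.
\end{proof}

The following lemma is the usual path-length argument, as in~\cite{os20}.

\begin{lemma}[Convergence from a stable Jacobian]\label{lem:descent}
Suppose that $\lambda_{\min}(J_0J_0^\top)\ge\lambda/2$ and that $\|J(W)-J_0\|^2\le\lambda/128$ on the ball $\|W-W_0\|_F\le6\|e_0\|_2/\sqrt\lambda$. Then~\eqref{eq:rate} holds.
\end{lemma}

\begin{proof}
On the ball, $\|(J(W)-J_0)^\top v\|_F\le\frac18\|J_0^\top v\|_F$ for every $v$. If $W_t$ and $W_{t+1}$ lie in the ball, then so does the segment between them, and
\[
\|G_t\|_F\ge\tfrac78\|J_0^\top e_t\|_F\ge\sqrt{\lambda/3}\,\|e_t\|_2,\qquad
\|(\bar J_t-J_t)^\top e_t\|_F\le\tfrac14\|J_0^\top e_t\|_F\le\tfrac27\|G_t\|_F.
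\]
By~\eqref{eq:step}, $\|e_{t+1}\|_2^2\le\|e_t\|_2^2-\frac34\eta\|G_t\|_F^2$. It follows that
\[
\|e_{t+1}\|_2^2\le(1-\eta\lambda/4)\|e_t\|_2^2,\qquad
\eta\|G_t\|_F\le\frac5{\sqrt\lambda}(\|e_t\|_2-\|e_{t+1}\|_2).
\]
If $W_0,\ldots,W_t$ lie in the ball, summing the second inequality over the earlier steps gives $\|W_t-W_0\|_F\le5\|e_0\|_2/\sqrt\lambda$. The next step has length at most $\eta\|X\|\|e_t\|_2\le\|e_0\|_2/\sqrt\lambda$. By induction, every iterate lies in the ball.
\end{proof}

\begin{lemma}[Universal upper bound]\label{lem:upper}
With probability at least $1-\delta$, the bound~\eqref{eq:rate} holds for every $0<\eta\le1/(2\|X\|^2)$, provided that
\[
m\ge\frac{Cn^2\log(2/\delta)}{\lambda\mu^3}.
\]
In particular, it suffices that $m\ge Cn^2\log(2/\delta)\min\{\lambda^{-4}\log^{3/2}n,\ \Delta_\pm^{-4}\log^2n\}$.
\end{lemma}

\begin{proof}
Set $R:=10^{-5}\mu$. Since $\log(n/R)\le\sqrt{n/R}$ and $\log(3n/\delta)\le C\sqrt n\log(2/\delta)$, the width satisfies the hypothesis of Lemma~\ref{lem:slab} with failure probability $\delta/3$. By~\eqref{eq:init}, outside a further event of probability $2\delta/3$, we have $\lambda_{\min}(J_0J_0^\top)\ge\lambda/2$ and $\|e_0\|_2^2\le8n\log(6/\delta)$.

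If the gate of neuron $r$ at $x_i$ differs between $W$ and $W_0$, then $|w_r(0)^\top x_i|\le s_r:=\|w_r-w_r(0)\|_2$. For every unit vector $v$, the triangle inequality and Lemma~\ref{lem:slab} therefore give
\[
\|(J(W)-J_0)^\top v\|_F^2\le\frac1m\sum_{r=1}^mN_v(w_r(0),s_r)^2
\le80\Big(R+\frac{n\|W-W_0\|_F^2}{mR^2}\Big).
\]
On the ball $\|W-W_0\|_F^2\le mR^3/n$, the right-hand side is at most $160R\le\lambda/128$. The width condition ensures that $mR^3/n\ge36\|e_0\|_2^2/\lambda$, so Lemma~\ref{lem:descent} applies. The last assertion follows from~\eqref{eq:sep} and~\eqref{eq:mu}.
\end{proof}

\subsection{The lower bound}

Let $q\ge4$ be even, let $k\ge2$, and put $n:=q^k$. We index the data by $\xi\in\{0,\ldots,q-1\}^k$ and use the checkerboard labels $y_\xi:=(-1)^{\xi_1+\cdots+\xi_k}$. They annihilate affine functions:
\begin{equation}\label{eq:affine}
\sum_\xi y_\xi=0,\qquad\sum_\xi y_\xi\xi=0.
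\end{equation}
The correlation of these labels with one neuron is
\[
F(c,\omega):=\sum_\xi y_\xi\sigma(c+\omega^\top\xi),\qquad c\in\R,\quad\omega\in\R^k.
\]
We need a bound that is uniform in the offset $c$ and quadratic in a perturbation of the slope $\omega$.

\begin{lemma}[Checkerboard estimate]\label{lem:checker}
There is a function $Y:\R^k\to[0,\infty)$ with $\E_{\omega\sim\mathcal N(0,I_k)}Y(\omega)\le q(C\log q)^k$ such that
\[
\sup_{c\in\R}|F(c,\omega')|\le Y(\omega)+2q^24^kn\|\omega'-\omega\|_2^2
\]
whenever $\|\omega'\|_2\le2k$ and $\|\omega'-\omega\|_2\le1/q$.
\end{lemma}

\begin{proof}
Let $S(\theta):=\sum_{l=0}^{q-1}(-1)^le^{\ii l\theta}$. The identity $\sigma(z)=\frac z2+\frac1\pi\int_0^\infty(1-\cos uz)u^{-2}du$ and~\eqref{eq:affine} give
\begin{equation}\label{eq:fourier}
\pi|F(c,\omega')|\le\int_0^\infty\prod_{j=1}^k|S(u\omega_j')|\,\frac{du}{u^2}.
\end{equation}
Define
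\[
\varphi(\theta):=\frac2{1/q+|\sin(\theta/2)|},\qquad
\Pi(z):=\prod_{j=1}^k\varphi(z_j),\qquad z_*:=(\pi,\ldots,\pi).
\]
Pairing consecutive terms gives $|S(\theta)|\le q|\theta|/2$. Summing the geometric series gives $|S(\theta)|\le\min\{q,1/|\cos(\theta/2)|\}\le\varphi(\theta+\pi)$. The function $\Pi$ is even, is at most $2^kn$, and has the following properties.
\begin{enumerate}
\item[(a)] If $\|z-z'\|_\infty\le1/q$, then $\Pi(z')\le2^k\Pi(z)$. Indeed, each denominator is at least $1/q$ and changes by at most $1/(2q)$.
\item[(b)] We have $\Pi(z)\Pi(z')\le4^kn\,\Pi(z-z')$. Indeed, the denominator of $\varphi(\theta-\theta')$ is at most twice the larger of the denominators of $\varphi(\theta)$ and $\varphi(\theta')$. Hence $\varphi(\theta)\varphi(\theta')\le4q\varphi(\theta-\theta')$.
\item[(c)] For Gaussian $\omega$, we have $\E\Pi(u\omega)\le(C\log q)^k$ when $u\ge1$, and $\E\Pi(u\omega+z_*)\le(C\log q)^k$ when $u>0$. Indeed, both expectations factor, and $\int_0^{2\pi}\varphi\le C\log q$. The density of $u\omega_j$ modulo $2\pi$ is at most $C$ everywhere if $u\ge1$. By unimodality, it is at most $C$ on $[\pi/2,3\pi/2]$ for every $u>0$, and outside that interval $\varphi(\theta+\pi)\le3$.
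\end{enumerate}

Put $\rho:=\|\omega'-\omega\|_2$, $u_0:=1/(qk)$, and $V:=\min\{n,1/(q\rho)\}\in[1,n]$. Define
\[
Y_1(\omega):=\int_{u_0}^\infty\Pi(u\omega+z_*)\frac{du}{u^2},\qquad
Y_2(\omega):=\int_1^n\Pi(u\omega)\frac{du}u.
\]
We split~\eqref{eq:fourier} into three ranges. For $u\le u_0$, each factor is at most $qku\le1$, so this range contributes at most $qk$. By (a), the range $u_0\le u\le V$ contributes at most $2^kY_1(\omega)$.

For $u\ge V$, write $u=lV+s$ with an integer $l\ge1$ and $0\le s<V$. By (a), the product in~\eqref{eq:fourier} is at most $2^k\Pi(lV\omega'+z_*+s\omega)$. Since $\sum_ll^{-2}\le2$, this range contributes at most
\[
\frac{2^{k+1}}{V^2}\sup_{z\in\R^k}B(z),\qquad B(z):=\int_0^V\Pi(z+s\omega)\,ds.
\]
Write $B(z)^2$ as a double integral over $(s,s')$. Use $\Pi\le2^kn$ for one factor where $|s-s'|\le1$, and use (b) elsewhere. This gives
\[
B(z)^2\le2^{k+1}nB(z)+2\cdot4^knV\int_1^V\Pi(u\omega)\,du
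\le2^{k+1}nB(z)+2\cdot4^knV^2Y_2(\omega).
\]
Thus $B(z)\le2^{k+1}n+2^kV\sqrt{2nY_2(\omega)}\le2^k(3n+V^2Y_2(\omega))$. As $n/V^2\le1+q^2n\rho^2$, the third range contributes at most $2\cdot4^k(3+3q^2n\rho^2+Y_2(\omega))$.

After division by $\pi$, the required inequality holds with $Y:=qk+2^kY_1+4^k(Y_2+2)$. By (c), $\E Y_1\le qk(C\log q)^k$ and $\E Y_2\le k(\log q)(C\log q)^k$. Enlarging $C$ gives the stated bound on $\E Y$.
\end{proof}

\begin{lemma}[Lower bound construction]\label{lem:lower}
For every $0<\varepsilon\le1/2$ there is an integer $q$ with the following property. Let $k$ be sufficiently large, let $n=q^k$, and let $n^{-1/\varepsilon}\le\tau\le n^{-2\varepsilon}$. There are $n$ unit vectors in $\R^{k+1}$ with $\tau/2\le\Delta_\pm\le\tau$, and labels in $\{-1,1\}$, such that for every width
\[
\frac{n^2}{\tau^2}\le m\le\frac{n^{2-\varepsilon}}{\tau^4}
\]
the following holds with probability at least $1-2n^{-\varepsilon/8}$. For all $0<\eta\le1/(2\|X\|^2)$ and all $T$ with $\eta T\le\sqrt m/n^{1+\varepsilon/2}$,
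\begin{equation}\label{eq:plateau}
\max_{0\le t\le T}\|e_t\|_2^2\le n^{1+\varepsilon/4}
\quad\Longrightarrow\quad
\|e_T\|_2^2\ge\frac n2.
\end{equation}
At $m=\lfloor n^{2-\varepsilon}/\tau^4\rfloor$, on the same event,~\eqref{eq:rate} fails for every such $\eta$, even if $\lambda$ is replaced by $n^{-\varepsilon/2}\lambda$.
\end{lemma}

\begin{proof}
Choose an even $q\ge4$ with $\max\{4,C\log q\}\le q^{\varepsilon/16}$, where $C$ is the constant of Lemma~\ref{lem:checker}. Set
\[
P:=n^{\varepsilon/8},\qquad D:=P\tau.
\]
As $k\to\infty$, $P$ grows exponentially and $D\to0$. For large $k$, we have $\|\xi\|_2\le k$ on the grid, and the constants $\E Y$ and $2q^24^k$ of Lemma~\ref{lem:checker} are at most $P$. Define
\[
p_\xi:=(1,\tau\xi),\qquad x_\xi:=p_\xi/\|p_\xi\|_2,
\]
so that $1\le\|p_\xi\|_2^2\le3/2$. All inner products are positive, so $\Delta_\pm=\Delta_-$. Lagrange's identity gives $\|p_\xi\|_2^2\|p_{\xi'}\|_2^2-(p_\xi^\top p_{\xi'})^2\ge\tau^2\|\xi-\xi'\|_2^2$, and hence $\Delta_\pm\ge\tau/2$. The point $\xi=0$ and a neighbor show that $\Delta_\pm\le\tau$. The first column of $X$ shows that $\|X\|^2\ge n/2$, so $\eta\le1/n$.

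\emph{The good event.}
Write $w_r=(b_r,\omega_r)\in\R\times\R^k$, and let
\[
\mathcal N:=\{r:|b_r(0)|\le D\},\qquad\mathcal A:=\{r:b_r(0)>D\}.
\]
Define the positive semidefinite matrix $\Gamma(\omega)$ by
\[
\Gamma(\omega)_{\xi\xi'}:=\int_k^n\cos(u\,\omega^\top(\xi-\xi'))\frac{du}u.
\]
Then $\|\Gamma(\omega)\|\le n\log n$. For Gaussian $\omega$, the off-diagonal entries of $\E\Gamma(\omega)$ lie in $[0,e^{-k^2/2}\log n]$, so $\|\E\Gamma(\omega)\|\le2\log n$. With probability at least $1-2/P$,
\begin{gather}
\max_r\|\omega_r(0)\|_2\le k,\qquad|\mathcal N|\le mD,\qquad|\mathcal A|\ge m/3,\qquad\|e_0\|_2^2\le P^2n/2,\label{eq:good1}\\
\Big\|\sum_{r\in\mathcal N}\Gamma(\omega_r(0))\Big\|\le4mD\log n,\qquad
\sum_{r\in\mathcal N}Y(\omega_r(0))\le P^2mD.\label{eq:good2}
\end{gather}
To see this, note that $b_r(0)$ is independent of $\omega_r(0)$ and $\Pr[r\in\mathcal N]\le0.8D$. The last bound fails with probability at most $1/P$ by Markov's inequality. The others fail with probability $o(1/P)$ by Gaussian concentration, scalar Chernoff bounds,~\eqref{eq:init}, and~\eqref{eq:chernoff}, because $\log m=O_\varepsilon(k)$ and $mD\ge n^2$.

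Work on this event. Fix $\eta$ and $T$ as in the statement, and assume the left side of~\eqref{eq:plateau}. In the present notation,
\[
\|e_t\|_2\le P\sqrt n,\quad\|e_t\|_1\le Pn\quad(t\le T),\qquad
\kappa:=\eta T\le\frac{\sqrt m}{P^4n}.
\]
One step moves $w_r$ by at most $\eta Pn/\sqrt m\le D/n$, and it moves $\omega_r$ by at most $\tau k\cdot\eta Pn/\sqrt m$. For $t\le T$, it follows that
\begin{equation}\label{eq:slope}
\rho_r(t):=\|\omega_r(t)-\omega_r(0)\|_2\le\tau,\qquad
\|\omega_r(t)\|_2\le2k,\qquad|\tau\omega_r(t)^\top\xi|\le D/8.
\end{equation}

\emph{Step 1: no neuron outside $\mathcal N$ reaches the data.}
By~\eqref{eq:slope}, a neuron with $b_r(0)<-D$ is inactive on all inputs and never moves. A neuron with $b_r(t)>D/8$ is active on all inputs, and its update satisfies
\[
b_r(t+1)-b_r(t)=a_r(\beta_{t+1}-\beta_t),\qquad
\beta_t:=-\frac\eta{\sqrt m}\sum_{s<t}\sum_\xi\frac{(e_s)_\xi}{\|p_\xi\|_2}.
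\]
We show by induction that $|\beta_t|\le D/8$ for $t\le T$. This is clear for $t=0$. If it holds before time $t$, then $|\beta_t|\le D/8+D/n\le D/4$. Every $r\in\mathcal A$ therefore has $b_r(s)=b_r(0)+a_r\beta_s\ge3D/4$ for all $s\le t$.

For $r\in\mathcal N$, consider the last time $s\le t$ with $b_r(s)\le D$. If $s<t$, the neuron is active on all inputs from time $s+1$ to time $t$, and $b_r(t)\le D+D/n+|\beta_t-\beta_{s+1}|$. In either case, $b_r(t)\le2D$. Evaluating the network at $x_0=(1,0,\ldots,0)$ gives
\[
\sqrt m\,(f_{W_t}(x_0)-f_{W_0}(x_0))=|\mathcal A|\beta_t+\sum_{r\in\mathcal N}a_r\big(\sigma(b_r(t))-\sigma(b_r(0))\big).
\]
The left side has absolute value at most $2P\sqrt{mn}$, and the sum has absolute value at most $2mD^2$. Hence
\[
|\beta_t|\le6P\sqrt{n/m}+6D^2\le6D/\sqrt n+6D^2\le D/8,
\]
which closes the induction. Thus each neuron outside $\mathcal N$ is active on all inputs, or inactive on all inputs, throughout the trajectory. This includes the segments between consecutive iterates.

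\emph{Step 2: the weights stay close to initialization.}
Fix $t<T$. If the gate of $r\in\mathcal N$ at $x_\xi$ changes on the segment from $W_t$ to $W_{t+1}$, then $|w_r(t)^\top p_\xi|\le2D/n$. Therefore
\[
|b_r(t)/\tau+\omega_r(0)^\top\xi|\le s_r:=k\rho_r(t)+2P/n.
\]
We bound the weight of such a slab by Esseen's smoothing argument~\cite{ess66}. The Fej\'er kernel $\int_{-1}^1(1-|u|)e^{\ii uz}du$ is nonnegative, and it is at least $1/2$ for $|z|\le1$. Put $\widehat v(z):=\sum_\xi|v_\xi|e^{\ii z^\top\xi}$. For all $c\in\R$ and $s\ge1/n$,
\[
\sum_\xi|v_\xi|\one\{|c+\omega^\top\xi|\le s\}
\le4s\int_0^{1/s}|\widehat v(u\omega)|\,du
\le4sk\sqrt n\|v\|_2+4\big(|v|^\top\Gamma(\omega)|v|\big)^{1/2}.
\]
The second step uses $|\widehat v|\le\sqrt n\|v\|_2$ for $u\le k$. For $u>k$, it uses Cauchy--Schwarz and the identity $\int_k^n|\widehat v(u\omega)|^2du/u=|v|^\top\Gamma(\omega)|v|$. Taking $v=e_t$ and using Step~1,~\eqref{eq:good1}, and~\eqref{eq:good2}, we obtain
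\begin{align*}
\|(\bar J_t-J_t)^\top e_t\|_F^2
&\le32\|e_t\|_2^2\Big(\frac{k^2n}m\sum_{r\in\mathcal N}s_r^2+4D\log n\Big)\\
&\le32\|e_t\|_2^2\Big(\frac{2k^4nZ^2}m+\frac{8k^2P^2D}n+4D\log n\Big)
\le\frac{P^3n}2\Big(\frac{nZ^2}m+D\Big),
\end{align*}
where $Z:=\max_{t\le T}\|W_t-W_0\|_F$. Summing~\eqref{eq:step} over $t<T$ and applying Cauchy--Schwarz gives
\[
Z^2\le\kappa\sum_{t<T}\eta\|G_t\|_F^2
\le P^2n\kappa+\frac{P^3n^2\kappa^2}mZ^2+P^4n\tau\kappa^2.
\]
The middle term is at most $Z^2/2$. Since $\tau\le1$ and $\sqrt m\le n/\tau^2$, we conclude that
\begin{equation}\label{eq:distance}
Z^2\le\frac{2\sqrt m}{P^2}+\frac{2\tau m}{P^4n}\le\frac{4\sqrt m}{P^2\tau}.
\end{equation}

\emph{Step 3: the output is nearly uncorrelated with the labels.}
By homogeneity, Step~1, and~\eqref{eq:affine},
\[
\Phi:=\sum_\xi y_\xi\|p_\xi\|_2f_{W_T}(x_\xi)
=\frac\tau{\sqrt m}\sum_{r\in\mathcal N}a_rF(b_r(T)/\tau,\omega_r(T)).
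\]
By~\eqref{eq:slope}, Lemma~\ref{lem:checker} applies with $\omega=\omega_r(0)$ and $\omega'=\omega_r(T)$. Together with~\eqref{eq:good2} and~\eqref{eq:distance}, it gives
\[
|\Phi|\le\frac\tau{\sqrt m}(P^2mD+PnZ^2)\le P^3\tau^2\sqrt m+\frac{4n}P\le\frac{5n}P,
\]
where the last step uses $\tau^2\sqrt m\le n^{1-\varepsilon/2}=n/P^4$. On the other hand, substituting $f_{W_T}(x_\xi)=y_\xi+(e_T)_\xi$ gives $\Phi\ge n-\sqrt{3n/2}\,\|e_T\|_2$. Hence $\|e_T\|_2^2\ge\frac23(1-5/P)^2n\ge n/2$, which proves~\eqref{eq:plateau}.

Finally, let $m=\lfloor n^{2-\varepsilon}/\tau^4\rfloor$ and take the largest admissible $T$. Then $\eta T\ge n^{-\varepsilon}/(2\tau^2)\ge n^\varepsilon/(2\tau)$, while $\lambda\ge\tau/(140\sqrt{\log n})$ by~\eqref{eq:sep}. Suppose that~\eqref{eq:rate} held with $n^{-\varepsilon/2}\lambda$ in place of $\lambda$. By~\eqref{eq:good1}, the left side of~\eqref{eq:plateau} would hold. We would also have $\|e_T\|_2^2\le P^2n\exp(-\Omega(n^{\varepsilon/2}/\sqrt{\log n}))<n/2$, a contradiction.
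\end{proof}

To deduce the last assertion of Theorem~\ref{thm:main}, observe that on these data both $\lambda$ and $\Delta_\pm$ equal $\tau$ up to a factor $O(\sqrt{\log n})$. Taking $\tau=n^{-\alpha}$ forces $a+\alpha b\ge2-\varepsilon+4\alpha$ for every $\alpha\in[2\varepsilon,1/\varepsilon]$. As $\varepsilon\to0$, the two endpoints give $a\ge2$ and $b\ge4$.

For small step sizes, the left side of~\eqref{eq:plateau} is automatic, so the failure is a plateau of the loss. To see this, fix $W_0$ in the good event and take any sequence $\eta\to0$. The gradient grows at most linearly in $W$, so the interpolated iterates are uniformly Lipschitz on the time interval $[0,\sqrt m/n^{1+\varepsilon/2}]$. Along a subsequence they converge uniformly to a path $W(s)$, and the gates converge weak-$*$ to functions $g_{ri}(s)\in[0,1]$. The limit satisfies $\dot w_r=-m^{-1/2}a_r\sum_ie_ig_{ri}x_i$. Almost everywhere, $g_{ri}$ is the true gate where $w_r^\top x_i\ne0$, and $\dot w_r^\top x_i=0$ where $w_r^\top x_i=0$. Thus $\frac d{ds}\sigma(w_r^\top x_i)=g_{ri}\dot w_r^\top x_i$ and $\frac d{ds}\|e\|_2^2=-2\|\dot W\|_F^2\le0$. Since $\|e_0\|_2^2\le n^{1+\varepsilon/4}/2$, the claim follows.

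\section{Worst-Case versus Random Data}\label{sec:random}

The grid above lies in a small spherical cap, so one neuron can be pushed toward all inputs at once. When the inputs are spread out, Lemma~\ref{lem:slab} gives a smaller width.

\begin{lemma}[Spread data]\label{lem:spread}
Let $1\le p\le n$ and $A\ge1$. Suppose that every submatrix formed by at most $p$ rows of $X$ has operator norm at most $A$. Then the conclusion of Lemma~\ref{lem:upper} holds whenever
\[
m\ge\frac{CA^8\log^2(n/\delta)}{\lambda\mu^3}\Big(n+\frac{n^2}{p^2}\Big).
\]
\end{lemma}

\begin{proof}
As in~\cite{crt06}, sort the entries of $z\in\R^n$ by decreasing magnitude and split them into blocks of size $p$. The $\ell_2$ norm of each block after the first is at most $p^{-1/2}$ times the $\ell_1$ norm of the preceding block. Hence
\begin{equation}\label{eq:blocks}
\|X^\top z\|_2\le A\|z\|_2+\frac A{\sqrt p}\|z\|_1.
\end{equation}

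Set $R:=10^{-5}\mu/A^2$. With probability at least $1-\delta$, the conclusion of Lemma~\ref{lem:slab} holds, $\lambda_{\min}(J_0J_0^\top)\ge\lambda/2$, $\|e_0\|_2^2\le8n\log(8/\delta)$, and for each $i$ at most $2Rm$ neurons satisfy $|w_r(0)^\top x_i|\le R$. The last statement is a scalar Chernoff bound.

Fix $W$ and a unit vector $v$. Put $u_r:=w_r-w_r(0)$ and $\rho^2:=\|W-W_0\|_F^2/m$, and define $z_r\in\R^n$ by
\[
(z_r)_i:=v_i\big(\one\{w_r^\top x_i\ge0\}-\one\{w_r(0)^\top x_i\ge0\}\big).
\]
A nonzero entry requires $|w_r(0)^\top x_i|\le|u_r^\top x_i|$. At most $m\rho^2/R^2$ neurons have $\|u_r\|_2>R$, so
\[
\frac1m\sum_{r=1}^m\|z_r\|_2^2\le2R+\frac{\rho^2}{R^2}.
\]
By hypothesis, fewer than $p$ indices satisfy $|u_r^\top x_i|>s_r:=A\|u_r\|_2/\sqrt p$. Thus $\|z_r\|_1\le\sqrt p\|z_r\|_2+N_v(w_r(0),s_r)$. Combining~\eqref{eq:blocks} with Lemma~\ref{lem:slab} gives
\begin{align*}
\|(J(W)-J_0)^\top v\|_F^2
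&\le\frac1m\sum_{r=1}^m\Big(8A^2\|z_r\|_2^2+\frac{2A^2}pN_v(w_r(0),s_r)^2\Big)\\
&\le176A^2R+160A^4\Big(1+\frac n{p^2}\Big)\frac{\rho^2}{R^2}.
\end{align*}
The first term is at most $\lambda/256$. On the ball of Lemma~\ref{lem:descent}, we have $\rho^2\le36\|e_0\|_2^2/(\lambda m)$, so the width condition makes the second term at most $\lambda/256$ as well. Lemma~\ref{lem:descent} completes the proof.
\end{proof}

Now let the inputs be independent and uniform on the sphere, with $d\ge C\log n$. With probability at least $1-1/n$, all pairwise inner products have absolute value at most $1/2$. Then $\Delta_\pm\ge1$, and $\lambda\ge\mu=\Omega(1/\sqrt{\log n})$ by~\eqref{eq:mu}. Take $p:=\min\{d,n\}$. By~\cite[Theorem~4.6.1]{ver18}, a fixed submatrix with $p$ rows has norm at most $C(1+s/\sqrt d)$ with probability at least $1-2e^{-s^2}$. A union bound with $s=C\sqrt{d\log n}$ shows that $A=O(\sqrt{\log n})$ is admissible with probability at least $1-1/n$. Lemma~\ref{lem:spread} therefore gives the NTK rate at width
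\[
m=\widetilde O\Big(n+\frac{n^2}{d^2}\Big).
\]
For random inputs with $d\le n\le cd^2$, Oymak and Soltanolkotabi~\cite{os20} require width of order $n^4/d^3$ for the ReLU and $n^2/d$ for smooth activations. The bound above is $\widetilde O(n)$ throughout that range.

\end{document}
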